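# Minimax rates for the nonparametric component of partially linear models with covariate-driven latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the nonparametric component of a high-dimensional factor-adjusted partially linear model can be estimated when the latent factors may depend on its argument $Z$. The setting has bounded pervasive factors, Gaussian innovations, Hölder smoothness $r>1$, and sparsity $s_0\le s\le p^\gamma$ with $s_0$ a constant, $\gamma<1/2$ and $s\log p=o(n)$. For every joint law of $Z$ and the factors, the minimax $L_2$ error is of order $n^{-r/(2r+1)}+s(\log p)/n+\omega$. The term $\omega$ measures how well the factors can be approximated by smooth functions of $Z$. One estimator, which is not polynomial-time, attains this rate without knowing the factor law or the loadings. When a factor is a smooth function of $Z$, the term $s^2(\log p)^2/n$ in the squared-error bound of Shi, Hao, Tang and Guo can be reduced by one logarithm and no further. When it is a rough function of $Z$, the rate has up to five regimes, and changes form at factor smoothness $r/2$.

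## 1 Introduction

Many studies record thousands of gene expression levels together with a few clinical variables. In the birth weight study that motivates Shi et al. (2025), the genes enter linearly and are correlated through latent factors, while maternal age enters through an unknown curve. But age may itself drive the factors. Its effect is then hard to separate from a sum of many small gene effects, even when the gene coefficients are estimated at the optimal rate.

We quantify this difficulty in their factor-adjusted partially linear model,
$$
Y=x^\top\beta_0+g_0(Z)+\varepsilon,\qquad x=Bf+u. \tag{1.1}
$$
Here $\beta_0\in\mathbb R^p$ is $s$-sparse, $Z\in[0,1]$, $f\in\mathbb R^K$ is a vector of latent factors, and $u$ is the idiosyncratic component. We observe $n$ independent copies of $(Y,x,Z)$. Shi et al. assume that $g_0$ and $\mathbb E(u\mid Z)$ have smoothness $r$. They require $f$ to be uncorrelated with $Z$, which still allows $f$ to be a function of $Z$. Their Proposition 4.1 states a squared error for $g_0$ of order
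$$
n^{-2r/(2r+1)}+\frac{(\log p)(\log n)^2}{n}+\frac{s^2(\log p)^2}{n}. \tag{1.2}
$$

Existing theory does not say whether the last term is necessary. Müller and van de Geer (2015) and Yu et al. (2019) obtain $s(\log p)/n$ in its place. They assume that $\mathbb E(x\mid Z)$ has bounded covariance, which fails when a pervasive factor depends on $Z$. The lower bound stated by Yu et al. does not carry over either: our squared error can be far above or far below $s(\log p)/n$. The oracle results of Gregory et al. (2021) need a positive angle between the components, and here that angle may vanish. Cai and Guo (2017), Collier et al. (2017) and Xie and Huang (2026) study known linear functionals of a sparse vector. The orders $s\sqrt{(\log p)/n}$ and $s(\log p)/n$ are familiar from that work, but it has no smooth component and no pervasive factors.

Under the assumptions of Section 3, our contributions are as follows.

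- We prove a lower bound for each factor law and each loading matrix, and match it up to constants with a single estimator. The main new quantity is the modulus $\omega$ in (3.2).
- We show that the worst case of the last term in (1.2) is exactly $s^2(\log p)/n$, truncated at one. A factor innovation of standard deviation $\tau$ reduces it to $\min\{s^2\log p,\tau^{-2}\}/n$, apart from a second-order term.
- We find new exponents for rough factors. Beyond square-root sparsity, the best use of the data depends on whether the factor is more or less than half as smooth as $g_0$.

The lower bound builds on the hidden-support priors of Ingster et al. (2010) and Cai and Guo (2017). The estimator uses the modulus method of Donoho (1994), in the polyhedral form of Juditsky and Nemirovski (2020). It also uses factor projections in the spirit of Fan and Liao (2022). That fine-scale variation in a covariate can separate it from a smooth confounder is known in spatial statistics (Paciorek, 2010).

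Section 2 constructs the estimator, Section 3 states the main results, and Section 4 gives examples. Section 5 concludes. All proofs are in the Supplementary Material.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|v\|_N=|v|/\sqrt N$ for $v\in\mathbb R^N$. For matrices, $\|\cdot\|_{\max}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ are the entrywise, spectral and maximum column sum norms. For a random variable $W$, $\|W\|=(\mathbb EW^2)^{1/2}$. A function $g$ is identified with $g(Z)$, and $\mathbf g$ is its vector of sample values.

The Hölder norm $\|g\|_{\mathcal H}$ of order $r$ is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil r\rceil-1$ and the Hölder seminorm of the last one. The space $\mathcal S_J$ consists of piecewise polynomials of degree less than $\lceil r\rceil$ on $J$ equal bins. We put
$$
\lambda=\sqrt{(\log p)/n},\qquad \psi=n^{-1/2}+s\lambda^2 .
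$$
Constants $c,C$ depend only on the fixed quantities in Section 3 and, in upper bounds, on the confidence level.

## 2 Methodology

Split the data into halves of size $N=\lfloor n/2\rfloor$. Let $J_0=\lceil n^{1/(2r+1)}\rceil$ and $J_1=\lceil n^{1/r}\rceil$. The tuning constants $C_0,\dots,C_3$ are chosen large enough, in that order.

### 2.1 Regularization and factor estimation

On the first half, let $P_0$ be the projection onto the sample values of $\mathcal S_{J_1}$, and compute
$$
\hat\beta\in\arg\min_\beta\ \tfrac12\|(I-P_0)(Y-X\beta)\|_N^2+C_0\lambda\|\beta\|_1 .
$$
Let $\hat V$ contain the $K$ leading orthonormal eigenvectors of $X^\top X/N$, and put $A=\hat V/\sqrt p$.

### 2.2 Reformulation of the model

On the second half, define
$$
\hat F=XA,\qquad \hat B^\top=(\hat F^\top\hat F)^{-1}\hat F^\top X,\qquad \hat U=X-\hat F\hat B^\top .
$$
With $\delta_0=\beta_0-\hat\beta$ and $\varphi_1=\hat B^\top\delta_0$, the residual $R=Y-X\hat\beta$ satisfies
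$$
R=\hat F\varphi_1+\hat U\delta_0+\mathbf g_0+\varepsilon . \tag{2.1}
$$
The term $\hat F\varphi_1$ can be as large as $s\lambda$, and it may resemble a smooth function of $Z$.

### 2.3 Estimation of the nonparametric component

We apply the following recovery rule three times.

**Lemma 2.1.** *Let $\Xi$ be a symmetric convex set, and let $\mathcal A,\mathcal T$ be linear maps from its span to $\mathbb R^N$ and $\mathbb R^d$. Given $\rho>0$, suppose that*
$$
\mathcal M=\{\mathcal T\xi:\ \xi\in\Xi,\ |\mathcal A\xi|\le\rho\}
$$
*is bounded. There are at most $5^d$ vectors $w_q$ with $|w_q|\le1/\rho$, and a map $\hat{\mathcal T}$, depending only on $(\Xi,\mathcal A,\mathcal T,\rho)$, such that*
$$
\hat{\mathcal T}(\mathcal A\xi+v)-\mathcal T\xi\in9\mathcal M\quad\text{whenever }\xi\in\Xi\text{ and }\max_q|w_q^\top v|\le1 .
$$

We always take $\rho=C_1\sqrt d$.

1. Apply the rule to $R$ with $\mathcal A(\varphi,\delta,g)=\hat F\varphi+\hat U\delta+\mathbf g$ and target $\varphi$. The set $\Xi$ is given by $|\varphi|\le C_1s\lambda$, $\|\delta\|_1\le C_1s\lambda$ and $\|g\|_{\mathcal H}\le L$, where $L$ bounds $\|g_0\|_{\mathcal H}$. Call the output $\hat\varphi_1$.

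2. Apply the rule to $R$ with $\mathcal A(\varphi,e,g)=\hat F\varphi+e+\mathbf g$ and target $\varphi$. Now $\Xi$ is given by $|\varphi|\le C_1s\lambda$, $|e|\le C_1$ and $\|g\|_{\mathcal H}\le C_1(1+s\lambda)$. Call the output $\hat\varphi_2$.

3. Let
$$
\hat{\mathcal E}(t,M)=\{\varphi:\ |\varphi|\le s\lambda,\ \|\hat F\varphi-\mathbf g\|_N\le t\text{ for some }\|g\|_{\mathcal H}\le M\}.
$$
Put $\hat{\mathcal E}_1=\hat{\mathcal E}(\psi,1)$ and $\hat{\mathcal E}_2=\hat{\mathcal E}(n^{-1/2},1+s\lambda)$. Choose $\hat\varphi$ in $(\hat\varphi_1+C_2\hat{\mathcal E}_1)\cap(\hat\varphi_2+C_2\hat{\mathcal E}_2)$, and let $\hat\omega=\sup\{|\varphi|:\varphi\in\hat{\mathcal E}_1\cap\hat{\mathcal E}_2\}$.

4. Apply the rule to $R-\hat F\hat\varphi$ as in Step 1, with two changes. The constraint on $\varphi$ is $|\varphi|\le C_3(\hat\omega+\psi)$, and the target is the Lebesgue $L_2$ projection of $g$ on $\mathcal S_{J_0}$. The output is $\hat g$.

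If a step is undefined, set $\hat g=0$. Step 1 debiases against the idiosyncratic part. Step 2 instead treats that part as a smooth function plus noise. Example 4.2 has regimes in which each of them determines the rate.

## 3 Theoretical results

Fix $K\ge1$, $r>1$, $L\ge3$ and $0<\gamma<1/2$. Throughout, $n,p\to\infty$ with
$$
1\le s\le p^\gamma,\qquad s\log p=o(n). \tag{3.1}
$$

**Assumption 1.** Under the law $\nu$ of $(Z,f)$, the density of $Z$ on $[0,1]$ lies between $1/L$ and $L$. Moreover, $\mathbb Ef=0$, $\mathbb Eff^\top=I_K$ and $|f|\le L$.

**Assumption 2.** $\|B\|_{\max}\le L$ and $\lambda_{\min}(B^\top B)\ge p/L$.

**Assumption 3.**

- (i) $u=m(Z)+u^*$, where $u^*\sim N(0,\Sigma^*)$. Also $\varepsilon\sim N(0,\sigma^2)$, and $(Z,f)$, $u^*$, $\varepsilon$ are independent.
- (ii) $\sigma\le L$, $\lambda_{\min}(\Sigma^*)\ge1/L$ and $\|\Sigma^*\|_1\le L$.
- (iii) $\mathbb Em(Z)=0$, $\|\mathbb Emm^\top\|_{\rm op}\le L$ and $\|\mathbb Efu^\top\|_{\max}\le L\lambda$.
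- (iv) $\|\beta_0\|_0\le s$, $\|g_0\|_{\mathcal H}\le L$ and $\max_j\|m_j\|_{\mathcal H}\le L$.

Both $\nu$ and $B$ may vary with $n$. Let $\mathcal P(\nu,B)$ be the set of laws satisfying Assumption 3. Let $\mathcal P_0(\nu,B)$ be the subset with $\mathbb Efu^\top=0$, as in Shi et al. No smoothness is imposed on $\mathbb E(f\mid Z)$.

Define
$$
\mathcal E(t,M)=\{\varphi\in\mathbb R^K:\ \|\varphi^\top f-g(Z)\|\le t\text{ for some }\|g\|_{\mathcal H}\le M\},
$$
$$
\omega=\sup\big\{|\varphi|:\ |\varphi|\le s\lambda,\ \ \varphi\in\mathcal E(\psi,1)\cap\mathcal E(n^{-1/2},1+s\lambda)\big\}, \tag{3.2}
$$
and
$$
\mathfrak r=n^{-r/(2r+1)}+s\lambda^2+\omega .
$$

**Theorem 3.1 (Lower bound).** *There are constants $c,s_0>0$ such that, if $s\ge s_0$, then for all large $n$ and every $\nu,B$ satisfying Assumptions 1 and 2,*
$$
\inf_{\tilde g}\ \sup_{\mathcal P(\nu,B)}\Pr\big(\|\tilde g-g_0\|\ge c\,\mathfrak r\big)\ge\tfrac14 .
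$$
*This holds even if $\tilde g$ may use $\nu$, $B$ and the latent factors, and $\Sigma^*=I$ is known. If $K=1$ or $s\lambda\le1$, it also holds over $\mathcal P_0(\nu,B)$.*

**Theorem 3.2 (Upper bound).** *For each $\eta\in(0,1)$ there are tuning constants and a constant $C$, not depending on $\nu$ or $B$, such that for all large $n$ and every $\nu,B$ satisfying Assumptions 1 and 2,*
$$
\sup_{\mathcal P(\nu,B)}\Pr\big(\|\hat g-g_0\|>C\,\mathfrak r\big)\le\eta .
$$

Thus $\mathfrak r$ is the minimax rate for each factor law separately. Knowing that law, the loadings and the factors themselves would improve the error by at most a constant.

**Remark 1.** For $K=1$, let
$$
D(t)=\inf_g\{\|f-g(Z)\|+t\|g\|_{\mathcal H}\}
$$
be Peetre's $K$-functional of the factor. The radius of $\mathcal E(t,M)$ is within a factor two of $t/D(t/M)$. Therefore
$$
\omega\asymp\min\left\{s\lambda,\ \frac{\psi}{D(\psi)},\ \frac{n^{-1/2}}{D\{n^{-1/2}/(1+s\lambda)\}}\right\}. \tag{3.3}
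$$
The first entry is the most that $s$ undetectable coefficients can load on the factor. The other two correspond to Steps 1 and 2.

## 4 Examples

In this section $K=1$, $Z$ is uniform, $s\ge s_0$, and $h(z)=\sqrt5(6z^2-6z+1)$. The constant $L$ is large enough to bound the factors in Examples 4.1 and 4.2. Every factor below is uncorrelated with $Z$.

### 4.1 A factor close to a smooth function

**Corollary 4.1.** *Let $f=\sqrt{1-\tau^2}\,h(Z)+\tau\xi$, where $\xi$ is an independent random sign and $\tau=\tau_n\in[0,1]$. Over $\mathcal P_0(\nu,B)$, the squared minimax rate is*
$$
\mathfrak r^2\asymp n^{-2r/(2r+1)}+\Big(\frac{s\log p}{n}\Big)^2+\min\Big\{1,\ \frac{s^2\log p}{n},\ \frac1{n\tau^2}\Big\}.
$$

At $\tau=0$, the lower bound $\min\{1,s^2(\log p)/n\}$ uses only laws with $u\sim N(0,I)$ independent of $(Z,f)$. With $B=\mathbf 1_p$, these satisfy the distributional assumptions of Shi et al. The competing values of $g_0$ are two multiples of $h$, so the bound also holds for their empirical loss.

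Conversely, least squares regression of $R$ on $\mathcal S_{J_0}$ has error $O_{\mathbb P}(n^{-r/(2r+1)}+s\lambda)$ for every $\nu$. This is because $\|X\delta_0\|_N\le Cs\lambda$ by Lemmas A.1 and A.2. So the last term of (1.2) can lose exactly one logarithm.

### 4.2 A rough factor

**Corollary 4.2.** *Fix $0<a<r$ and put $\alpha=a/r$. Let $f=c_a\sum_{j\ge1}2^{-aj}\cos(2^{j+1}\pi Z)$, normalized to unit variance. Then*
$$
\omega\asymp\min\big\{s\lambda,\ \psi^{1-\alpha},\ n^{-(1-\alpha)/2}(1+s\lambda)^\alpha\big\}.
$$
*If $s\asymp n^\kappa$ with $0<\kappa<1$ and $\log p\asymp\log n$, then up to logarithms the minimax rate over $\mathcal P_0(\nu,B)$ is $n^{-1/2+\theta}$, where*
$$
\theta=\max\Big\{\frac1{4r+2},\ \ \kappa-\frac12,\ \ \min\Big(\kappa,\frac\alpha2\Big)+\min(\alpha,1-\alpha)\Big(\kappa-\frac12\Big)_+\Big\}.
$$

For $r=5$ and $a=5/3$, five regimes occur.

| $\kappa$ | $(0,\frac1{22})$ | $(\frac1{22},\frac16)$ | $(\frac16,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,1)$ |
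|---|---|---|---|---|---|
| Rate, up to logarithms | $n^{-5/11}$ | $s/\sqrt n$ | $n^{-1/3}$ | $s^{1/3}/\sqrt n$ | $s/n$ |

The coefficient $\min(\alpha,1-\alpha)$ reflects a change of strategy beyond square-root sparsity. If $a>r/2$, it is better to debias. If $a<r/2$, it is better to use frequencies of the factor so high that $\mathbb E(u\mid Z)$ is too smooth to imitate them.

### 4.3 The role of the assumptions and of the estimator

The next result shows that Theorem 4.1 and Proposition 4.1 of Shi et al. need further conditions. Both designs satisfy their Assumptions 1, 2, 4 and 5. Their Assumption 3 concerns only pilot estimators of the covariance of $x$.

**Proposition 4.1.** *Let $B=\mathbf 1_p$.*

*(i) Let $f=(h(Z)+\xi)/\sqrt2$ and $u_1=(h(Z)-\xi)/\sqrt2$, where $\xi,u_2,\dots,u_p$ are independent standard normal variables, independent of $Z$. Then neither $\beta_0$ nor $g_0$ is identified.*

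*(ii) Let $f=h(Z)$, let $u\sim N(0,I)$ be independent of $Z$, and take $\beta_0=0$, $g_0=0$, $\sigma=1$ and $p\ge n$. The estimator of $g_0$ in Shi et al., with splines of degree at least two, is inconsistent in empirical norm.*

Part (i) shows that the independence in Assumption 3(i) cannot be replaced by zero correlation between $f$ and $u$. Part (ii) shows why we do not leave the factor coefficient unrestricted.

## 5 Conclusions and discussions

Under Assumptions 1–3, latent factors affect the rate for $g_0$ only through their distance from smooth functions of $Z$, measured at the two scales in (3.2). They may cost nothing. They may also destroy consistency at $s\asymp\sqrt{n/\log p}$, where $\beta_0$ is still estimated accurately.

Three questions remain open here.

- Step 4 uses exponentially many linear statistics, and we do not know whether the full rate is attainable in polynomial time.
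- For $K\ge2$ and $s\lambda>1$, our lower bound uses correlations of order $\lambda$ between $f$ and $u$. Exact orthogonality may permit a faster rate for some laws.
- We have not treated unbounded factors, non-Gaussian innovations, or sparsity near or above $\sqrt p$.

## Supplementary Material

### A. Technical lemmas

**Proof of Lemma 2.1.** Write $\|\cdot\|_\Xi$ and $\|\cdot\|_{\mathcal M}$ for the gauges of $\Xi$ and $\mathcal M$. The latter is a norm on the range of $\mathcal T$, and
$$
\|\mathcal T\xi\|_{\mathcal M}\le\max\{\|\xi\|_\Xi,\ |\mathcal A\xi|/\rho\}.
$$
Take a $1/2$-net $\{a_q\}$ of the dual unit ball with at most $5^d$ points. Then $\|t\|_{\mathcal M}\le2\max_q|a_q(t)|$.

By the Hahn–Banach theorem, the functional $(\xi,\mathcal A\xi)\mapsto a_q(\mathcal T\xi)$ extends to all pairs $(\xi,y)$, bounded by $\max\{\|\xi\|_\Xi,|y|/\rho\}$. Hence
$$
a_q(\mathcal T\xi)=\ell_q(\xi)+w_q^\top\mathcal A\xi,
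$$
where $|\ell_q|\le1$ on $\Xi$ and $|w_q|\le1/\rho$.

Let $\hat{\mathcal T}(y)$ minimize $\max_q|w_q^\top y-a_q(t)|$ over $t$. For $y=\mathcal A\xi+v$, this criterion is at most $2$ at $t=\mathcal T\xi$. Thus $\|\hat{\mathcal T}(y)-\mathcal T\xi\|_{\mathcal M}\le8$. ∎

If $v\sim N(0,\sigma_v^2I)$ is independent of the $w_q$, the condition on $v$ fails with probability at most $2\cdot5^d\exp\{-\rho^2/(2\sigma_v^2)\}$. For bounded $\sigma_v$, this is at most $\eta$ when $C_1$ is large. The conclusion holds simultaneously over $\Xi$, so $\xi$ may be random.

Consider either half of the sample. Let $F,U,U^*,\mathbf m$ be the matrices with rows $f_i,u_i,u_i^*,m(Z_i)$. Let $P$ be the projection onto the span of the columns of $F$ and the sample values of $\mathcal S_{J_1}$. By (3.1), for large $n$,
$$
\psi\le2s\lambda\le2\sqrt n,\qquad s\lambda/\sqrt p\le Cn^{-1/2}. \tag{A.1}
$$

**Lemma A.1.** *For large $n$, with probability at least $1-\eta$, the following hold for all $\varphi,\delta,g$.*

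*(a) Each of $\|\varphi^\top f+g\|$ and $\|F\varphi+\mathbf g\|_N$ is at most $C$ times the other plus $C(|\varphi|n^{-1/2}+\|g\|_{\mathcal H}/n)$.*

*(b) $\|U\delta\|_N\le C(|\delta|+\lambda\|\delta\|_1)$. In particular, $\|X\delta\|_N\le C\|\delta\|_1$.*

*(c) $|\delta|\le C\{\|(I-P)X\delta\|_N+\lambda\|\delta\|_1\}$.*

*Proof.* Let $\Pi$ be the population $L_2$ projection on $\mathcal S_{J_1}$. It acts bin by bin, so it is uniformly bounded in sup norm. By Taylor's theorem,
$$
\|g-\Pi g\|_\infty\le C\|g\|_{\mathcal H}/n. \tag{A.2}
$$
The space has an orthonormal basis $\phi$ with $|\phi(z)|^2\le CJ_1$.

Put $f^\perp=f-\Pi f$, which is bounded. For a large constant $T$, define
$$
\Gamma=\mathbb Ef^\perp f^{\perp\top}+(T/n)I,\qquad \zeta=\Gamma^{-1/2}f^\perp .
$$
Then $\mathbb E|\zeta|^2\le K$ and $|\zeta|^2\le Cn/T$, where $C$ does not depend on $T$.

Compare the sample and population Gram matrices of $(\phi,\zeta)$ block by block.

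- The $\phi$ block converges in spectral norm by the matrix Chernoff bound (Tropp, 2012), since $J_1\log J_1=o(n)$.
- The cross block has mean squared Frobenius error at most $CJ_1/n$.
- The $\zeta$ block has mean squared Frobenius error at most $C/T$.

So the total spectral error is at most $1/2$ with probability at least $1-\eta/2$. For $W=\varphi^\top f^\perp+\pi(Z)$ with $\pi\in\mathcal S_{J_1}$, this gives
$$
\big|\|W\|_N^2-\|W\|^2\big|\le\tfrac12\big(\|W\|^2+T|\varphi|^2/n\big).
$$
Together with (A.2), this proves (a).

Next we use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). For an $N'\times p$ standard Gaussian matrix $G$ with first row $G_1$, and a bounded set $\mathcal V$,
$$
\mathbb E\sup_{v\in\mathcal V}\big||Gv|-\sqrt{N'}|v|\big|\le C\,\mathbb E\sup_{v\in\mathcal V}|G_1v| .
$$
Take $\mathcal V=\{\Sigma^{*1/2}\delta:\|\delta\|_1\le1\}$, for which the right side is at most $C\sqrt{\log p}$. Conditionally on the $(Z_i,f_i)$, apply this to $U^*$ and to $(I-P)U^*$. In a suitable basis the latter has $N'\ge N/2$ independent Gaussian rows. Markov's inequality and homogeneity give
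$$
\|U^*\delta\|_N\le C(|\delta|+\lambda\|\delta\|_1),\qquad |\delta|\le C\{\|(I-P)U^*\delta\|_N+\lambda\|\delta\|_1\}.
$$
Finally, $\|\mathbf m\delta\|_N\le C(|\delta|+\|\delta\|_1/n)$ by (a), and $\|(I-P)\mathbf m\delta\|_N\le C\|\delta\|_1/n$ by (A.2). This proves (b) and (c). ∎

**Lemma A.2.** *For large $n$, with probability at least $1-\eta$,*
$$
\|\delta_0\|_1\le Cs\lambda,\qquad |\delta_0|\le1,\qquad \|A\|_{\max}\le C/p,
$$
*and the singular values of $H=A^\top B$ lie in $[1/C,C]$.*

*Proof.* By Lemma A.1(b), (A.2) and a Gaussian union bound,
$$
\|X^\top(I-P_0)(\varepsilon+\mathbf g_0)\|_\infty/N\le C_0\lambda/2 .
$$
The basic inequality for the Lasso then yields
$$
\|\delta_0\|_1\le4\sqrt s|\delta_0|,\qquad \|(I-P_0)X\delta_0\|_N^2\le3C_0\lambda\sqrt s|\delta_0| .
$$
Since $s\lambda^2\to0$, Lemma A.1(c) gives $|\delta_0|\le C\sqrt s\lambda$. The first two claims follow.

Let $\hat\Sigma=X^\top X/N$. Its mean squared Frobenius error is at most $\mathbb E|x|^4/N\le Cp^2/n$. Also $\|\mathbb Exx^\top-BB^\top\|_{\rm op}\le C\sqrt p$. Hence $\|\hat\Sigma-BB^\top\|_{\rm op}=o_{\mathbb P}(p)$.

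By Weyl's inequality, the $K$ leading eigenvalues $\hat\lambda_k$ exceed $p/(2L)$, and $\hat V^\top BB^\top\hat V\succeq pI/(4L)$. With $\|B\|_{\rm op}\le C\sqrt p$, this gives the claim on $H$. The bound on $A$ follows from $\hat\lambda_k\hat V_{jk}^2\le\hat\Sigma_{jj}\le C$. ∎

**Lemma A.3.** *Let $s\ge s_0=8K^2L^6$. Suppose that $\varphi\in\mathbb R^K$ and functions $g,\Delta$ satisfy $\mathbb E\Delta=0$ and*
$$
|\varphi|\le s\lambda,\quad \|g\|_{\mathcal H}\le1,\quad \|\Delta\|_{\mathcal H}\le s\lambda,\quad \|\Delta\|\le s\lambda^2,\quad \|\varphi^\top f-g-\Delta\|\le n^{-1/2}.
$$
*Then for a small constant $c$ and all large $n$, every estimator satisfies*
$$
\sup_{\mathcal P(\nu,B)}\Pr\big(\|\tilde g-g_0\|\ge c\|g\|/2\big)\ge\tfrac14,
$$
*even if it observes the factors and knows that $\Sigma^*=I$. If $\mathbb E\Delta f=0$, the same holds over $\mathcal P_0(\nu,B)$.*

*Proof.* **The prior.** Draw $S$ uniformly from the $s$-subsets of $\{1,\dots,p\}$. Let $B_S$ be $B$ with the rows outside $S$ set to zero. The matrix $B_S^\top B_S$ has mean at least $sI/L$, and its entries have variance at most $sL^4$. By Chebyshev's inequality, $B_S^\top B_S\succeq sI/(2L)$ with probability at least $1/2$. Condition $S$ on this event.

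Let $\zeta$ be an extreme point of
$$
\{\zeta:\ \operatorname{supp}\zeta\subset S,\ B^\top\zeta=0,\ \|\zeta\|_\infty\le1\}.
$$
At least $s-K$ of its entries are $\pm1$, so $|\zeta|^2\ge s/2$. Define
$$
\beta=cB_S(B_S^\top B_S)^{-1}\varphi+\sqrt c\,\lambda\zeta,\qquad m=-\frac{\sqrt c\,\Delta}{\lambda|\zeta|^2}\,\zeta,
$$
and take $g_0=-cg$, $\Sigma^*=I$ and $\sigma^2=1-|\beta|^2$. Then
$$
B^\top\beta=c\varphi,\qquad \beta^\top m=-c\Delta,\qquad \|\beta\|_\infty\le C\sqrt c\,\lambda .
$$
Moreover, $\|m_j\|_{\mathcal H}\le2\sqrt c$ and $|m_j|\le\chi:=2\sqrt c|\Delta|/(s\lambda)$, where $\|\chi\|\le2\sqrt c\lambda$. Since $s\lambda^2\to0$, this law $Q_S$ belongs to $\mathcal P(\nu,B)$. It belongs to $\mathcal P_0(\nu,B)$ if $\mathbb E\Delta f=0$.

**Two reference laws.** Put $e=\varphi^\top f-g-\Delta$ and $y=Y-ce$. Under $Q_S$, given $(Z,f)$,
$$
\begin{pmatrix}y\\u\end{pmatrix}\sim N\left(\begin{pmatrix}0\\m(Z)\end{pmatrix},\begin{pmatrix}1&\beta^\top\\\beta&I\end{pmatrix}\right).
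$$
Let $Q_1$ be the law under which this vector is standard normal given $(Z,f)$. Let $Q_0$ be the model with $\beta_0=0$, $m=0$, $g_0=0$, $\Sigma^*=I$ and $\sigma=1$. For the whole sample,
$$
\mathrm{KL}(Q_1,Q_0)=nc^2\|e\|^2/2\le c^2/2,
$$
so $\mathrm{TV}(Q_1,Q_0)\le c/2$.

**The mixture.** Let $\ell,\ell'$ be the one-observation likelihood ratios of $Q_S,Q_{S'}$ with respect to $Q_1$. Write $b=(\beta^\top m')(\beta'^\top m)$. Gaussian integration gives
$$
\mathbb E_{Q_1}(\ell\ell'\mid Z,f)=\frac1{1-\beta^\top\beta'}\exp\Big\{m^\top m'+\frac{b}{1-\beta^\top\beta'}\Big\}. \tag{A.3}
$$
To verify this, note that the two marginal ratios tilt $u$ to $N(m+m',I)$ and contribute $e^{m^\top m'}$. Mehler's formula for the two conditional ratios of $y$ then contributes $\sum_{j,l\ge0}\binom{j+l}{j}(\beta^\top\beta')^jb^l/l!$.

Let $k=|S\cap S'|$. For large $n$,
$$
|\beta^\top\beta'|\le Cc\lambda^2k\le\tfrac12,\qquad |m^\top m'|\le k\chi^2,\qquad |b|\le k\chi^2 .
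$$
By Markov's inequality, $\sum_i\chi(Z_i)^2\le40c\log p$ with probability at least $0.9$. On this event the product of (A.3) over the sample is at most $p^{C'ck}$.

For unconditioned $S,S'$, the overlap $k$ is hypergeometric. Its exponential moments are at most those of a $\mathrm{Bin}(s,s/p)$ variable (Hoeffding, 1963). Conditioning the two sets multiplies the mean of $p^{C'ck}-1\ge0$ by at most four. Hence the conditional $\chi^2$ divergence of the mixture from $Q_1$ is at most
$$
4\{\exp(s^2p^{C'c-1})-1\}.
$$
This tends to zero if $C'c<1-2\gamma$.

The mixture is therefore within total variation $0.1+c/2+o(1)\le1/2$ of $Q_0$. It has $g_0=-cg$, while $Q_0$ has $g_0=0$. Le Cam's two-point argument completes the proof. ∎

### B. Proofs of the main results

**Proof of Theorem 3.1.** It suffices to bound each term of $\mathfrak r$ separately. We may apply Lemma A.3 after dividing $(\varphi,g,\Delta)$ by a constant.

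Taking $\beta_0=0$ and $m=0$ gives ordinary nonparametric regression, whose lower bound is $n^{-r/(2r+1)}$ (Tsybakov, 2009, Chapter 2).

For the term $s\lambda^2$, choose a polynomial $q$ of degree at most $K+1$ with $\|q\|=1$, $\mathbb Eq=0$ and $\mathbb Eqf=0$. Its Hölder norm is bounded. Apply Lemma A.3 with $\varphi=0$ and $\Delta=-g=s\lambda^2q$.

For the term $\omega$, take $\varphi$ in the set in (3.2) with $|\varphi|\ge\omega/2$. We may assume $|\varphi|\ge20\psi$, since otherwise the first two bounds suffice. There are functions $g_1,g_2$ with
$$
\|\varphi^\top f-g_1\|\le\psi,\quad\|g_1\|_{\mathcal H}\le2,\qquad \|\varphi^\top f-g_2\|\le n^{-1/2},\quad\|g_2\|_{\mathcal H}\le2(1+s\lambda),
$$
and $\mathbb Eg_1=\mathbb Eg_2=0$. Here we have centered the approximants, which does not increase the distances and at most doubles the Hölder norms.

If $s\lambda\le1$, take $g=g_2$ and $\Delta=0$.

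If $s\lambda>1$, then $\psi\le2s\lambda^2$. Take $g=g_1$ and $\Delta=g_2-g_1$, so that $\|\Delta\|\le4s\lambda^2$ and $\|\Delta\|_{\mathcal H}\le6s\lambda$.

When $s\lambda>1$ and $K=1$, we can also arrange $\mathbb E\Delta f=0$. Take instead
$$
g=(1+\vartheta)g_1,\qquad\Delta=g_2-g,\qquad\vartheta=\frac{\mathbb E(g_2-g_1)f}{\mathbb Eg_1f}.
$$
Then $|\vartheta|\le2\psi/(|\varphi|-\psi)\le1/9$ and $\|\vartheta g_1\|\le3\psi$, so the preceding bounds hold up to constants.

In every case $\|g\|\ge|\varphi|-4\psi\ge|\varphi|/2$, and Lemma A.3 applies. ∎

**Proof of Theorem 3.2.** We intersect a fixed number of events, each of probability at least $1-\eta$, and rescale $\eta$ at the end.

Condition on the first half and on the event of Lemma A.2. Replace $(f,B)$ by $(Hf,BH^{-1})$. This changes $\omega$ and the constants in Lemma A.1 by bounded factors, and gives $\hat F=F+UA$.

The matrix $A$ is independent of the second half, and $A^\top A=I/p$. By Markov's inequality,
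$$
\|UA\varphi\|_N+\|U^*A\varphi\|_N\le Cp^{-1/2}|\varphi|\quad\text{for all }\varphi. \tag{B.1}
$$
By (A.1), this is $O(n^{-1/2})$ when $|\varphi|\lesssim s\lambda$. Lemma A.1 now gives
$$
\|\hat F\varphi\|_N\asymp|\varphi|,\qquad |\hat B^\top\delta|+|B^\top\delta|\le C\|\delta\|_1 .
$$
We will also use the identity
$$
X\delta=\hat FB^\top\delta+U\delta-UAB^\top\delta. \tag{B.2}
$$

*A deterministic bound.* Let $|\varphi|,\|\delta\|_1\lesssim s\lambda$ and $\|g\|_{\mathcal H}\le L$. Put $t=\|\hat F\varphi+\hat U\delta+\mathbf g\|_N$. We claim that
$$
\|\hat U\delta\|_N\le C(t+\psi). \tag{B.3}
$$
The vector defining $t$ equals $X\delta+\hat F(\varphi-\hat B^\top\delta)+\mathbf g$. Applying $I-P$ and using (B.1) and (A.2), we get
$$
\|(I-P)X\delta\|_N\le t+Cn^{-1/2}.
$$
Parts (c) and (b) of Lemma A.1 yield $\|U\delta\|_N\le C(t+\psi)$. By (B.2), $\hat U\delta$ is an orthogonal projection of $U\delta-UAB^\top\delta$. This proves (B.3).

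*Step 1.* The true parameters in (2.1) lie in $\Xi$, and $\varepsilon$ is independent of the design. By (B.3), every $\varphi\in\mathcal M$ satisfies $\|\hat F\varphi+\mathbf g\|_N\le C\psi$ for some $\|g\|_{\mathcal H}\le L$. Lemma 2.1 therefore gives
$$
\hat\varphi_1-\varphi_1\in C\hat{\mathcal E}_1 .
$$

Put $\varphi_2=B^\top\delta_0$. By (B.2) and (B.1),
$$
|\varphi_1-\varphi_2|\le C|F^\top U\delta_0|/N+C|A^\top U^\top U\delta_0|/N+Cn^{-1/2}.
$$
The vector $F^\top U\delta_0/N$ has mean $O(\lambda\|\delta_0\|_1)$ by Assumption 3(iii). Its variance is $O(1/n)$, because $f$ is bounded and $|\delta_0|\le1$. The second term is at most $Cs\lambda/\sqrt p$. Hence $|\varphi_1-\varphi_2|\le C\psi$.

The ball of radius $\psi$ lies in $C\hat{\mathcal E}_1$, as one sees by taking $g=0$. Consequently
$$
\hat\varphi_1-\varphi_2\in C\hat{\mathcal E}_1. \tag{B.4}
$$

*Step 2.* Let $b=(A^\top\Sigma^*A)^{-1}A^\top\Sigma^*\delta_0$. Lemma A.2 and Assumption 3(ii) give
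$$
|b|\le Cp\,\|A\|_{\max}\|\Sigma^*\delta_0\|_1\le Cs\lambda .
$$
By (B.2),
$$
R=\hat F\varphi_2+(\mathbf g_0+\mathbf m\delta_0)+e+v,
$$
where
$$
e=U^*Ab-UA\varphi_2,\qquad v=U^*(\delta_0-Ab)+\varepsilon .
$$
Here $|e|\le C$ by (B.1), and $\|g_0+m^\top\delta_0\|_{\mathcal H}\le C(1+s\lambda)$.

The vector $v$ has independent centered Gaussian entries of common variance at most $L+L^2$. It is independent of the $Z_i$, $F$ and $U^*A$, because $A^\top\Sigma^*(\delta_0-Ab)=0$. The weights in Step 2 depend only on $\hat F$ and the $Z_i$, so $v$ is independent of them. Lemma 2.1 yields
$$
\hat\varphi_2-\varphi_2\in C\hat{\mathcal E}_2. \tag{B.5}
$$

*Step 3.* By (B.4) and (B.5), the intersection defining $\hat\varphi$ contains $\varphi_2$ when $C_2$ is large. Hence $\hat\varphi-\varphi_2\in2C_2(\hat{\mathcal E}_1\cap\hat{\mathcal E}_2)$, and
$$
|\hat\varphi-\varphi_1|\le C_3(\hat\omega+\psi).
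$$

Any $\varphi\in\hat{\mathcal E}_1\cap\hat{\mathcal E}_2$ has $|\varphi|\le C$, since $\|\hat F\varphi\|_N\le1+\psi$. Use (B.1) to replace $\hat F$ by $F$, and Lemma A.1(a) to pass to population norms. By (A.1), each replacement costs at most a constant factor and an additive $Cn^{-1/2}$. So $\varphi/C$ belongs to the set in (3.2), and $\hat\omega\le C\omega$.

*Step 4.* We have
$$
R-\hat F\hat\varphi=\hat F(\varphi_1-\hat\varphi)+\hat U\delta_0+\mathbf g_0+\varepsilon,
$$
and these parameters lie in $\Xi$. The set $\Xi$ depends only on the design, so the weights are independent of $\varepsilon$.

Now $d\asymp J_0$. If $(\varphi,\delta,g)\in\Xi$ and $|\mathcal A(\varphi,\delta,g)|\le\rho$, then (B.3) gives
$$
\|\mathbf g\|_N\le C\big(\sqrt{J_0/n}+\psi+\hat\omega\big)\le C\mathfrak r .
$$
By Lemma A.1(a), $\|g\|\le C\mathfrak r$, and the same bound holds for the projection of $g$. Lemma 2.1 shows that $\hat g$ is within $C\mathfrak r$ of the projection of $g_0$. That projection is within $CJ_0^{-r}$ of $g_0$. ∎

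**Proof of Corollary 4.1.** For $t\le1$ we have $D(t)\asymp\tau+t$. The upper bound follows from $g=\sqrt{1-\tau^2}\,h$. The lower bound follows from $\|f-g\|\ge\tau$ and $1\le\|f-g\|+\|g\|_{\mathcal H}$. Substitution in (3.3) gives
$$
\omega\asymp\min\{1,\ s\lambda,\ 1/(\tau\sqrt n)\}.
$$
For the comments after the corollary, take $\tau=0$ and apply Lemma A.3 with $\Delta=0$, $g=\varphi h$ and $\varphi\asymp\min\{1,s\lambda\}$. ∎

**Proof of Corollary 4.2.** We show that $D(t)\asymp t^\alpha$ for $t\le1$.

Truncating the series at index $j$ leaves an $L_2$ error $O(2^{-aj})$. The truncated series has Hölder norm $O(2^{(r-a)j})$. Choosing $2^{-rj}\asymp t$ gives the upper bound.

For the lower bound, fix a nonzero smooth function $w\ge0$ supported in $(0,1)$, and put $w_j(z)=w(z)\cos(2^{j+1}\pi z)$. The Fourier coefficients of $w$ decay faster than any power, so $\mathbb Efw_j\ge c2^{-aj}$ for all large $j$. Since $gw$ is a periodic Hölder function, $|\mathbb Egw_j|\le C2^{-rj}\|g\|_{\mathcal H}$. Thus
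$$
c2^{-aj}\le C\|f-g\|+C2^{-rj}\|g\|_{\mathcal H},
$$
and the same choice of $j$ proves the claim. Both displays in the corollary now follow from (3.3). ∎

**Proof of Proposition 4.1.** (i) Here $\mathbb Efu=0$, $\operatorname{Cov}(u)=I$ and $\operatorname{Cov}\{u-\mathbb E(u\mid Z)\}=\operatorname{diag}(1/2,1,\dots,1)$. But $x_1=\sqrt2\,h(Z)$. So, with $e_1$ the first coordinate vector, $(\beta_0,g_0)=(0,0)$ and $(e_1,-\sqrt2h)$ give the same distribution.

(ii) In this part the whole sample is used. Their factor estimate $\hat F$ is $\sqrt n$ times the leading left singular vector of $X$. The coefficients of $\hat F$ and of the splines are unpenalized.

Let $P_\Pi$ project on the spline space, which contains $F$. Put $d=|(I-P_\Pi)\hat F|$, which is positive almost surely. Since $\|U\|_{\rm op}=O_{\mathbb P}(\sqrt p)$ and $\|X\|_{\rm op}\asymp\sqrt{np}$ in probability,
$$
d\le\sqrt n\,\|U\|_{\rm op}/\|X\|_{\rm op}=O_{\mathbb P}(1).
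$$

Their Lasso estimate is computed from the design and the projection of $\varepsilon$ orthogonal to $\hat F$ and the splines. The standard normal variable $W=\hat F^\top(I-P_\Pi)\varepsilon/d$ is independent of these and of $P_\Pi\varepsilon$. By the normal equations, the fitted spline vector equals $-WP_\Pi\hat F/d$ plus a vector, where that vector, $d$ and $P_\Pi\hat F$ are jointly independent of $W$. Since $\|P_\Pi\hat F\|_n^2=1-d^2/n\to1$ in probability, its empirical norm does not tend to zero in probability. ∎
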